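# ON THE SET WHERE THE SUBDIFFERENTIAL FORMULA FOR AN UPPER ENVELOPE FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the upper envelope of proper lower semicontinuous convex functions $f_1,\dots,f_n$ on $\mathbb R^d$, $d\ge2$, whose domains have a common point. Under a continuity condition, Volle proved that

$$(*)\qquad \partial f(p)=\operatorname{co}\{\partial f_k(p): f_k(p)=f(p)\}+\sum_{i=1}^nN(\operatorname{dom}f_i,p)$$

at every point $p$ of $\operatorname{dom}f$. We drop that condition and ask which sets can be the set $F$ of points where $(*)$ fails. We describe all of them by means of a convex function of $d-1$ variables and an $F_\sigma$ set, and show that two functions always suffice. The set $F$ is Borel if $d\le3$, but need not be if $d\ge4$. A subset of a line occurs as $F$ exactly when it is the union of a right $G_\delta$ and a left $G_\delta$ set ($d=2$), the union of an $F_{\sigma\delta}$ and a $G_{\delta\sigma}$ set ($d=3$), or an analytic set ($d\ge4$). We give applications to the sum rule and to Choquet's convex hull formula, and prove that no Borel condition on a pair of functions is equivalent to the validity of $(*)$ at all points.

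*Mathematics Subject Classification.* 49J52, 52A41, 03E15.
*Key words:* Subdifferential calculus, qualification condition, analytic set.

## 1. Introduction

Throughout, $d\ge2$, and $\Gamma_0(\mathbb R^d)$ is the set of proper lower semicontinuous convex functions on $\mathbb R^d$. For $h\in\Gamma_0(\mathbb R^d)$ we write $\operatorname{dom}h$, $E(h)$ and $h^*$ for the domain, the epigraph and the Fenchel conjugate. For a convex set $A$, we write $\sigma_A$ for the support function and $N(A,p)$ for the normal cone at $p$. Recall from [12] that

$$y\in\partial h(p)\iff h(p)+h^*(y)\le\langle p,y\rangle .$$

In particular, the graph of $\partial h$ is closed. When $\partial h(p)$ is nonempty, its asymptotic cone is $N(\operatorname{dom}h,p)$.

By a *family* we mean functions $f_1,\dots,f_n\in\Gamma_0(\mathbb R^d)$ whose domains $D_1,\dots,D_n$ have a common point. We put $f=\max_if_i$ and, for $p\in\operatorname{dom}f$,

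$$R(p)=\operatorname{co}\bigcup\{\partial f_k(p): f_k(p)=f(p)\}+\sum_{i=1}^nN(D_i,p). \tag{1}$$

This convex set is empty if no active function has a subgradient at $p$. Volle [14] showed that $R(p)\subset\partial f(p)$ always holds, and that there is equality at every point of $\operatorname{dom}f$ as soon as

$$\text{all the }f_i\text{, with at most one exception, are continuous at one and the same point of }\operatorname{dom}f. \tag{2}$$

His theorem covers locally convex spaces and does not need lower semicontinuity. He contrasted it with an earlier result of Rockafellar [13], whose qualification condition depends on the point.

Later work has taken two directions. One replaces (2) by weaker conditions of closedness type, as in [4] for the maximum and [5] for the sum. The other changes the right-hand side of the formula, using approximate subdifferentials and closures, so that no condition of this kind is needed [8], [6]. See also [3], on how seldom the dual formula for a sum can be exact. To our knowledge, the *failure set*

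$$F=\{p\in\operatorname{dom}f: R(p)\ne\partial f(p)\}$$

has not itself been studied. Our aim is to find out which sets can occur.

Theorem 1 gives a normal form for all failure sets. From it we obtain descriptions in terms of set classes, which depend sharply on the dimension. Call $U\subset\mathbb R$ *right open* if every $a\in U$ has an interval $[a,b)\subset U$, $b>a$. Call a countable intersection of such sets a *right $G_\delta$*, and define left $G_\delta$ sets symmetrically. We shall prove the following.

| Dimension | A subset of a line is a failure set if and only if it is |
|---|---|
| $d=2$ | the union of a right $G_\delta$ and a left $G_\delta$ |
| $d=3$ | the union of an $F_{\sigma\delta}$ and a $G_{\delta\sigma}$ |
| $d\ge4$ | analytic |

Here a subset of $\mathbb R^k$ is analytic if it is the projection of a closed subset of $\mathbb R^k\times\mathbb N^{\mathbb N}$. Projections of Borel sets are analytic, and the line has analytic subsets that are not Borel [10, §14].

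In the plane every failure set lies in a line, so the first row describes them all. For $d\ge3$, the complete description of arbitrary failure sets is the normal form. In terms of set classes we give necessary conditions (Theorem 2) and sufficient ones (Theorem 3), which coincide for subsets of lines and of subspaces of codimension three.

The closest results we know concern a single function or set. The singular sets of a convex function were studied by Anderson and Klee [2], Zajíček [15] and Alberti [1]. Holický and Keleti [9] found that the Borel class of the set of extreme points of a convex Borel set behaves differently in dimensions three and four. The construction in Theorem 1 adapts to subdifferentials the classical fact that a convex $F_\sigma$ set is a projection of a closed convex set (cf. Klee [11]).

We begin with three properties of the sets (1).

**LEMMA.** *For a given family, let $W=\bigcup\{R(p):p\in\operatorname{dom}f\}$.*

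a) *$W$ is an $F_\sigma$ set.*

b) *$R(p)=W\cap\partial f(p)$ for every $p\in\operatorname{dom}f$.*

c) *If $\bigcap_i\operatorname{int}D_i=\emptyset$, there is $\nu\ne0$ such that $\pm\nu\in\sum_iN(D_i,p)$ for every $p\in\operatorname{dom}f$.*

**PROOF.** a) The elements of $R(p)$ are the vectors

$$y=\sum_{k\in K}\lambda_ky_k+\sum_{i=1}^nz_i, \tag{3}$$

where $\emptyset\ne K\subset\{1,\dots,n\}$, $\lambda_k\ge0$, $\sum\lambda_k=1$, and

$$f(p)+f_k^*(y_k)\le\langle p,y_k\rangle,\qquad \sigma_{D_i}(z_i)\le\langle p,z_i\rangle .$$

Indeed, the first inequality says that $f_k(p)=f(p)<+\infty$ and $y_k\in\partial f_k(p)$, and the second that $z_i\in N(D_i,p)$. For fixed $K$ these conditions define a closed set of points $(p,(\lambda_k),(y_k),(z_i))$. So $W$ is a finite union of continuous images of $\sigma$-compact sets.

b) Let $y\in R(q)\cap\partial f(p)$. Write $y$ as in (3), at the point $q$, with all $\lambda_k>0$. Then

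$$f(p)-f(q)\ge\sum_k\lambda_k\big(f_k(p)-f_k(q)\big)\ge\sum_k\lambda_k\langle y_k,p-q\rangle\ge\langle y,p-q\rangle\ge f(p)-f(q).$$

Hence $f_k(p)=f(p)$, $f_k(p)-f_k(q)=\langle y_k,p-q\rangle$ and $\langle z_i,p-q\rangle=0$. It follows that $y_k\in\partial f_k(p)$ and $z_i\in N(D_i,p)$, so $y\in R(p)$. The other inclusion is clear.

c) If some $D_i$ lies in a hyperplane, take $\nu$ normal to it. Otherwise, separate the nonempty open set $\prod_i\operatorname{int}D_i$ from the diagonal of $(\mathbb R^d)^n$. This gives $z_1,\dots,z_n$, not all zero, such that $\sum z_i=0$ and $\sum\langle z_i,u_i\rangle\le0$ whenever $u_i\in D_i$. Taking $u_j=p$ for $j\ne i$ shows that $z_i\in N(D_i,p)$. Any nonzero $z_i$ will do for $\nu$. ∎

## 2. A general description

Put $m=d-1$ and write the points of $\mathbb R^d$ as $(x,t)\in\mathbb R^m\times\mathbb R$. For $g\in\Gamma_0(\mathbb R^m)$, let $\tilde g(x,t)$ be $g(x)$ if $t=0$ and $+\infty$ otherwise. Thus $\partial\tilde g(x,0)=\partial g(x)\times\mathbb R$. For $Y\subset\mathbb R^m$, set

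$$F(g,Y)=\{x\in\mathbb R^m:\partial g(x)\ne\operatorname{co}(Y\cap\partial g(x))\}.$$

**THEOREM 1.** a) *Suppose that a family has a nonempty failure set $F$. After a rigid motion of $\mathbb R^d$, there are $g\in\Gamma_0(\mathbb R^m)$ and an $F_\sigma$ set $Y\subset\mathbb R^m$ such that $f=\tilde g$ and*

$$R(x,0)=(Y\cap\partial g(x))\times\mathbb R\qquad(x\in\operatorname{dom}g).$$

*In particular, the sets $Y\cap\partial g(x)$ are convex and $F=F(g,Y)\times\{0\}$.*

b) *Conversely, let $g\in\Gamma_0(\mathbb R^m)$ and let $Y\subset\mathbb R^m$ be any $F_\sigma$ set. There is $\varphi\in\Gamma_0(\mathbb R^d)$ such that the pair $f_1(x,t)=\varphi(x,t)$, $f_2(x,t)=\varphi(x,-t)$ has upper envelope $\tilde g$ and failure set $F(g,Y)\times\{0\}$.*

**PROOF.** a) Since (2) fails, the interiors of the $D_i$ have no common point. Take $\nu$ as in Part c) of the lemma. Both $\nu$ and $-\nu$ are normal to $\operatorname{dom}f$ at each of its points. We may therefore assume that $\operatorname{dom}f\subset\mathbb R^m\times\{0\}$ and that $\nu$ spans the last axis. Then $f=\tilde g$ for some $g\in\Gamma_0(\mathbb R^m)$. Every $R(p)$ is invariant under translation by $\mathbb R\nu$, so $W=Y\times\mathbb R$ for some $Y$. Parts a) and b) of the lemma give the conclusion.

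b) Write $Y$ as the union of an increasing sequence of compact sets $Y_k$, $k\ge1$. Let $\psi(v)=\min\{k:v\in Y_k\}$, with $\psi=+\infty$ off $Y$. Put $\theta(v,0)=0$ and

$$\theta(v,t)=(1+|v|^2)\min\{\psi(v)t,\sqrt t\,\}\qquad(t>0).$$

For each $v$ this is a continuous concave function of $t\ge0$. Define

$$\varphi(x,t)=\sup_{v\in\operatorname{dom}g^*}\{\langle x,v\rangle-g^*(v)-\theta(v,t)\}\qquad(t\ge0), \tag{4}$$

and $\varphi(x,t)=+\infty$ for $t<0$. Then $\varphi\in\Gamma_0(\mathbb R^d)$ and $\varphi(x,0)=g(x)$. Moreover, $\varphi$ is finite for $t>0$, because $g^*$ has an affine minorant and $\theta(v,t)\ge(1+|v|^2)\min\{t,\sqrt t\}$.

It follows that the pair has envelope $\tilde g$. At a point $(x,0)$ with $x\in\operatorname{dom}g$, both functions are active, and the two normal cones add up to $\{0\}\times\mathbb R$. So it suffices to prove that

$$\{y:\ (y,\tau)\in\partial\varphi(x,0)\text{ for some }\tau\}=\operatorname{co}(Y\cap\partial g(x)). \tag{5}$$

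Let $y\in Y\cap\partial g(x)$ and $c=(1+|y|^2)\psi(y)$. Taking $v=y$ in (4) gives

$$\varphi(u,t)\ge g(x)+\langle u-x,y\rangle-ct .$$

Thus $(y,-c)\in\partial\varphi(x,0)$. Since the left-hand side of (5) is convex, it contains the right-hand side.

Now let $(y,-M)\in\partial\varphi(x,0)$. The function $\gamma(v)=g^*(v)+g(x)-\langle x,v\rangle$ is proper, lower semicontinuous and nonnegative, and it vanishes exactly on $\partial g(x)$. The subgradient inequality at $(x+u,t)$ reads

$$\sup_v\{\langle u,v\rangle-\gamma(v)-\theta(v,t)\}\ge\langle u,y\rangle-Mt\qquad(u\in\mathbb R^m,\ t>0).$$

Equivalently, $(y,Mt)$ belongs to the closed convex hull of the epigraph of $\gamma+\theta(\cdot,t)$. Take $t=1/j$ and apply Carathéodory's theorem. We find points $v_i^j$ and convex weights $\lambda_i^j$, $0\le i\le m+1$, such that $\sum_i\lambda_i^jv_i^j\to y$ as $j\to\infty$, and

$$\sum_i\lambda_i^j\Big[\,j\gamma(v_i^j)+(1+|v_i^j|^2)\min\{\psi(v_i^j),\sqrt j\,\}\Big]\le M+1. \tag{6}$$

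After passing to a subsequence, $\lambda_i^j\to\lambda_i$ for each $i$.

If $\lambda_i=0$, then (6) gives $\lambda_i^j|v_i^j|\le\big(\lambda_i^j(M+1)\big)^{1/2}\to0$.

If $\lambda_i>0$, then (6) shows that $(v_i^j)_j$ is bounded, that $\gamma(v_i^j)\to0$, and that $\psi(v_i^j)$ is bounded for large $j$. Along a further subsequence, $v_i^j$ stays in one set $Y_k$ and converges to a point $v_i\in Y\cap\partial g(x)$.

Therefore $y=\sum_{\lambda_i>0}\lambda_iv_i$ lies in $\operatorname{co}(Y\cap\partial g(x))$, which proves (5). ∎

**REMARK.** Every failure set of a family is thus the failure set of a pair, and if it is nonempty the pair can be chosen with the same envelope. When $g$ is finite, the domains of the two functions in b) are closed half-spaces.

## 3. The role of the dimension

For a family with envelope $f$ and an integer $r\ge1$, let

$$S_r=\{p:\dim\partial f(p)\ge r\}.$$

This is an $F_\sigma$ set. Indeed, it is the projection of the locally closed set of points $(p,y_0,\dots,y_r)$ with $y_0,\dots,y_r\in\partial f(p)$ affinely independent.

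It is also well known that $S_r$ is covered by countably many Lipschitz images of $\mathbb R^{d-r}$, for $r\le d$ (see [1], [2], [15]). Here is the usual argument by Minty's parametrization. If $p\in S_r$, the convex set $p+\partial f(p)$ meets one of the countably many affine subspaces obtained by giving rational values to $r$ coordinates. The proximal map of $f$ is Lipschitz and sends $p+\partial f(p)$ to $p$. In particular, $S_d$ is countable.

**THEOREM 2.** *Let $F$ be the failure set of a family in $\mathbb R^d$.*

a) *$F$ is analytic and lies in a hyperplane $H$, and $\overline F\setminus F$ is meagre in $H$.*

b) *$F\setminus S_2$ is a $G_\delta$ set.*

c) *$F\setminus S_3$ is the union of an $F_{\sigma\delta}$ set and a $G_{\delta\sigma}$ set.*

**PROOF.** We may assume that $F\ne\emptyset$. Take $g$ and $Y$ from Theorem 1 a), and identify $H=\mathbb R^m\times\{0\}$ with $\mathbb R^m$. Then

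$$F=\{x:\partial g(x)\not\subset Y\},\qquad S_{r+1}=\{x:\dim\partial g(x)\ge r\}.$$

Write $Y$ as an increasing union of compact sets $Y_k$. Let $\Omega=\operatorname{int}\operatorname{dom}g$, and let

$$B_k=\{x:\partial g(x)\cap Y_k\ne\emptyset\}.$$

Each $B_k$ is closed.

a) The set $F$ is the projection of the $G_\delta$ set $\{(x,y):y\in\partial g(x)\setminus Y\}$, so it is analytic.

Let $x\in\Omega\cap\operatorname{int}B_k$. All gradients of $g$ at points near $x$ belong to $Y_k$. The set $\partial g(x)$ is the convex hull of the compact set of limits of such gradients [12, Theorem 25.6]. Since $Y\cap\partial g(x)$ is convex, $x\notin F$. Thus the open set $\Omega\cap\operatorname{int}B_k$ misses $\overline F$.

On the other hand, $\Omega\setminus F\subset\bigcup_kB_k$. Consequently

$$\overline F\setminus F\subset\big(\overline{\operatorname{dom}g}\setminus\Omega\big)\cup\bigcup_k\big(B_k\setminus\operatorname{int}B_k\big),$$

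which is meagre.

b) If $x\notin S_2$, then $\partial g(x)$ is a singleton for $x\in\Omega$ and is empty otherwise [12, Theorem 23.4]. Hence $F\setminus S_2=\Omega\setminus\big(S_2\cup\bigcup_kB_k\big)$.

c) Let $x\notin S_3$. Then $\partial g(x)$ is empty or a closed interval of a line, possibly unbounded, and $Y\cap\partial g(x)$ is a subinterval. So $x\in F$ if and only if the following holds for one of the $2m$ vectors $e=\pm e_1,\dots,\pm e_m$:

$$\text{some }y\in\partial g(x)\text{ satisfies }\langle e,y\rangle>\langle e,y'\rangle\text{ for all }y'\in Y\cap\partial g(x). \tag{7}$$

Fix $e$. For $c\in\mathbb Q$, put

$$A_c=\{x:\exists y\in\partial g(x),\ \langle e,y\rangle\ge c\},\qquad B_{k,c}=\{x:\exists y\in Y_k\cap\partial g(x),\ \langle e,y\rangle\ge c\},$$

$$V=\{x:\partial g(x)\ne\emptyset\ \text{ and }\ \exists z\in N(\operatorname{dom}g,x),\ \langle e,z\rangle\ge1\}.$$

The sets $B_{k,c}$ are closed. The sets $A_c$ and $V$ are projections of closed sets, hence $F_\sigma$. For $x\notin S_3$, the form $\langle e,\cdot\rangle$ is unbounded above on $\partial g(x)$ exactly when $x\in V$.

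If $x\notin V$ and $\partial g(x)\ne\emptyset$, the form attains its maximum on $\partial g(x)$, and (7) says that no maximizer lies in any $Y_k$. If $x\in V$, then (7) says that the form is bounded above on $Y\cap\partial g(x)$. Therefore, outside $S_3$, condition (7) defines the set

$$\Big(V^{\mathsf c}\cap\bigcap_k\bigcup_{c\in\mathbb Q}(A_c\setminus B_{k,c})\Big)\ \cup\ \Big(V\cap\bigcup_{c\in\mathbb Q}\bigcap_kB_{k,c}^{\mathsf c}\Big),$$

where $\mathsf c$ denotes the complement. The first part is an $F_{\sigma\delta}$ and the second a $G_{\delta\sigma}$. Both classes are stable under finite unions and under removal of the $F_\sigma$ set $S_3$. ∎

Each of the three classes in Theorem 2 is fully attained in the corresponding codimension.

**THEOREM 3.** *Each of the following sets is the failure set of a pair of functions in $\Gamma_0(\mathbb R^d)$:*

a) *any $G_\delta$ subset of a hyperplane;*

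b) *any union of an $F_{\sigma\delta}$ and a $G_{\delta\sigma}$ subset of an affine subspace of codimension two;*

c) *any analytic subset of an affine subspace of codimension three, if $d\ge3$.*

**PROOF.** By Theorem 1 b), it is enough to write the given set as $F(g,\mathbb R^m\setminus Z)$, with $Z$ a $G_\delta$ set.

a) Take $g(x)=|x|^2/2$, and let $Z$ be the given set.

b) Write $\mathbb R^m=\mathbb R^{d-2}\times\mathbb R$. Let the given set be $(P\cup Q)\times\{0\}$, where

$$P=\bigcap_j\bigcup_iK_{ji},\qquad Q=\bigcup_{j\ge1}Q_j,$$

the $K_{ji}$ being closed and the $Q_j$ being $G_\delta$ subsets of $\mathbb R^{d-2}$.

We first code $P$ by ternary expansions, a standard device. Number the pairs $(j,i)$ by the integers $l(j,i)\ge1$, and put

$$h=\sum_{j,i}3^{-l(j,i)}\mathbf 1_{K_{ji}} .$$

This function is upper semicontinuous and $0\le h\le1/2$. The map $\varepsilon\mapsto\sum_l\varepsilon_l3^{-l}$ is a homeomorphism of $\{0,1\}^{\mathbb N}$ onto a compact subset of $\mathbb R$. So the image $T$ of $\{\varepsilon:\forall j\ \exists i,\ \varepsilon_{l(j,i)}=1\}$ is a $G_\delta$ set, and $P=h^{-1}(T)$.

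Define

$$g(x,w)=\frac{w^2}2+\sup_{a\in\mathbb R^{d-2}}\Big\{\langle a,x\rangle-\frac{|a|^2}2+h(a)w\Big\}\qquad(w\ge0),$$

and $g(x,w)=+\infty$ for $w<0$. Then $g\in\Gamma_0(\mathbb R^m)$ and $g(x,0)=|x|^2/2$. We claim that

$$\partial g(x,0)=\{x\}\times(-\infty,h(x)]. \tag{8}$$

The inclusion $\supset$ follows by taking $a=x$. For the converse, the first component of a subgradient must be $x$. Moreover, for $w>0$,

$$\frac{g(x,w)-g(x,0)}w=\frac w2+\sup_a\Big\{h(a)-\frac{|a-x|^2}{2w}\Big\}\le\frac w2+\sup_{|a-x|^2\le w}h(a).$$

The last expression tends to $h(x)$ as $w\downarrow0$, which proves (8).

Now let

$$Z=\{(a,h(a)):a\in P\}\ \cup\ \bigcup_{j\ge1}Q_j\times(-\infty,-j].$$

The graph of $h$ is a $G_\delta$, being the closed hypograph minus the closed sets $\{(a,b):b\le h(a)-1/i\}$. The first part of $Z$ is the intersection of this graph with $\mathbb R^{d-2}\times T$. The second part is a locally finite union of $G_\delta$ sets. Hence $Z$ is a $G_\delta$.

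By (8), each point of $Z$ is a subgradient at some point $(a,0)$. It cannot also be a subgradient at a point $(x,w)$ with $w>0$. Otherwise $g$ would be affine on the segment joining the two points, which the term $w^2/2$ forbids. So $F(g,\mathbb R^m\setminus Z)$ lies in $\{w=0\}$.

Finally, remove $Z$ from the half-line (8). The half-line loses its endpoint if $x\in P$, becomes bounded if $x\in Q$, and is unchanged if $x\notin P\cup Q$. Thus $F(g,\mathbb R^m\setminus Z)=(P\cup Q)\times\{0\}$.

c) Write $\mathbb R^m=\mathbb R^{d-3}\times\mathbb R^2$, and let $A\subset\mathbb R^{d-3}$ be analytic. The space $\mathbb N^{\mathbb N}$ is homeomorphic to a $G_\delta$ subset of the unit circle $\mathbb S$. So $A$ is the projection of a $G_\delta$ set $Z\subset\mathbb R^{d-3}\times\mathbb S$. Take

$$g(x,w)=\tfrac12|x|^2+\tfrac12|w|^2+|w| .$$

For $w\ne0$, the only subgradient is $(x,w+w/|w|)$, which is not in $Z$. For $w=0$, the subdifferential is the product of $\{x\}$ and the closed unit disc. Every point of $\mathbb S$ is an extreme point of that disc. Hence $\partial g(x,0)$ is the convex hull of $\partial g(x,0)\setminus Z$ if and only if it misses $Z$, that is, if and only if $x\notin A$. ∎

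In the plane the exceptional set $S_2$ is countable, but the failure set cannot behave arbitrarily on it.

**THEOREM 4.** *A subset of $\mathbb R^2$ is a failure set if and only if it lies in a line and is the union of a right $G_\delta$ and a left $G_\delta$ subset of that line.*

**PROOF.** Let $F$ be a nonempty failure set. Take $g\in\Gamma_0(\mathbb R)$ and $Y=\bigcup_kY_k$ from Theorem 1 a), with $Y_k$ compact, and let $\Omega=\operatorname{int}\operatorname{dom}g$. Since $Y\cap\partial g(x)$ is an interval,

$$F\cap\Omega=\bigcap_k\{x\in\Omega:g'_+(x)\notin Y_k\}\ \cup\ \bigcap_k\{x\in\Omega:g'_-(x)\notin Y_k\}.$$

On $\Omega$ the derivative $g'_+$ is right continuous and $g'_-$ is left continuous. So the two sets are a right $G_\delta$ and a left $G_\delta$. The set $F\setminus\Omega$ has at most two points, and adding them to a right $G_\delta$ gives a right $G_\delta$.

Conversely, let $F_+=\bigcap_kU_k$ and $F_-=\bigcap_kV_k$, with $U_k$ right open and $V_k$ left open. Each point of $U_k\setminus\operatorname{int}U_k$ is the left endpoint of a component of $\operatorname{int}U_k$, so this set is countable. The same holds for $V_k\setminus\operatorname{int}V_k$. List the points of all these sets as $t_1,t_2,\dots$, and put

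$$g(x)=\frac{x^2}2+\sum_j2^{-j}\big(|x-t_j|-|t_j|\big).$$

The intervals $\partial g(x)=[g'_-(x),g'_+(x)]$ partition $\mathbb R$, and they are nondegenerate exactly at the points $t_j$. The map $\rho=(\partial g)^{-1}$ is continuous and nondecreasing.

The set $g'_+(\mathbb R)$ is a $G_\delta$, since its complement is $\bigcup_j[g'_-(t_j),g'_+(t_j))$. Let $O_k$ be the interior of $\rho^{-1}(U_k)$. We claim that

$$x\in U_k\iff g'_+(x)\in O_k .$$

The implication $\Leftarrow$ is clear. If $x\in\operatorname{int}U_k$, the implication $\Rightarrow$ follows from the continuity of $\rho$. If $x\in U_k\setminus\operatorname{int}U_k$, choose $b>x$ with $[x,b)\subset U_k$. Then $g'_-(x)<g'_+(x)<g'_-(b)$, so $g'_+(x)$ is interior to $\rho^{-1}([x,b))=[g'_-(x),g'_-(b))$.

It follows that $Z_+=g'_+(F_+)=g'_+(\mathbb R)\cap\bigcap_kO_k$ is a $G_\delta$ set. By symmetry, so is $Z_-=g'_-(F_-)$. Let $Y=\mathbb R\setminus(Z_+\cup Z_-)$. A point $x$ belongs to $F(g,Y)$ exactly when an endpoint of $\partial g(x)$ lies in $Z_+\cup Z_-$. Thus $F(g,Y)=F_+\cup F_-$, and Theorem 1 b) applies. ∎

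**COROLLARY 1.** *If $d\le3$, every failure set is the union of an $F_{\sigma\delta}$ and a $G_{\delta\sigma}$ set. If $d\ge4$, some pair has a failure set that is not Borel. The failure sets contained in a line are those listed in the table of Section 1.*

**PROOF.** For $d\le3$ the set $S_3$ is countable, so the first assertion follows from Theorem 2 c). For $d\ge4$ every line lies in an affine subspace of codimension three, and the second assertion follows from Theorem 3 c).

The row $d=2$ of the table is Theorem 4. The row $d=3$ combines the first assertion with Theorem 3 b). The row $d\ge4$ combines Theorems 2 a) and 3 c). ∎

**REMARK.** In the plane, $(*)$ can fail exactly at the irrational points of a line. It cannot fail exactly at the rational points, by Theorem 2 a), although this is possible for a line in $\mathbb R^3$. The left endpoints of the bounded gaps of the Cantor set form a right $G_\delta$, hence a planar failure set, which is not a $G_\delta$.

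## 4. Application

We first compare $(*)$ with the Moreau–Rockafellar rule

$$\partial(f_1+\dots+f_n)(p)=\partial f_1(p)+\dots+\partial f_n(p). \tag{9}$$

**COROLLARY 2.** *A subset of $\mathbb R^d$ is a failure set if and only if, for some family, it is the set of points of $\bigcap_iD_i$ at which (9) fails.*

**PROOF.** The empty set occurs for both rules. Given $g$ and $Y$, take the function $\varphi$ of (4) and the indicator function of $\{t\le0\}$. Their sum is $\tilde g$. By (5), the sum of their subdifferentials at $(x,0)$ is $\operatorname{co}(Y\cap\partial g(x))\times\mathbb R$. So (9) fails exactly on $F(g,Y)\times\{0\}$.

Conversely, put $f=\sum f_i$ and $R(p)=\sum\partial f_i(p)$. Rule (9) holds everywhere if the interiors of the $D_i$ meet [12, Theorem 23.8]. The set $R(p)$ is convex and is stable under addition of $\sum N(D_i,p)$.

Part a) of the lemma remains true because the graphs of the $\partial f_i$ are closed. For Part b), let $y=\sum y_i\in\partial f(p)$ with $y_i\in\partial f_i(q)$. Then

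$$f(p)-f(q)\ge\sum_i\langle y_i,p-q\rangle\ge f(p)-f(q),$$

which forces $y_i\in\partial f_i(p)$ for all $i$. The proof of Theorem 1 a) now applies unchanged. ∎

Volle related $(*)$ to a formula of Choquet [7]. For nonempty closed convex sets $C_1,\dots,C_n\subset\mathbb R^d$, with asymptotic cones $\operatorname{as}C_i$, put

$$C=\overline{\operatorname{co}}\bigcup_iC_i,\qquad C'=\operatorname{co}\bigcup_iC_i+\sum_i\operatorname{as}C_i .$$

Choquet's formula states that $C=C'$ when $C$ contains no line. In general, let $C^u$ be the set of maximizers of $\langle u,\cdot\rangle$ on $C$, and let

$$\Phi=\{u\in\mathbb R^d:C^u\not\subset C'\}.$$

Thus $\Phi$ is the set of vectors that expose a face on which the formula fails.

**COROLLARY 3.** *If $d\le4$, the set $\Phi$ is always Borel. If $d\ge5$, there are two closed convex sets for which it is not Borel.*

**PROOF.** For the family $f_i=\sigma_{C_i}$ we have $\partial f(u)=C^u$, $\partial f(0)=C$ and $R(0)=C'$. Part b) of the lemma gives $W=C'$ and $R(u)=C'\cap C^u$. So $\Phi$ is the failure set of this family.

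Let $d\le4$. The set $S_3$ has $\sigma$-finite length and is invariant under positive dilations. It therefore consists of countably many open half-lines and possibly the origin. Since $\Phi$ is also invariant under dilations, $\Phi\cap S_3$ is Borel. So is $\Phi\setminus S_3$, by Theorem 2 c).

Let $d\ge5$. Take a pair $f_1,f_2\in\Gamma_0(\mathbb R^{d-1})$ whose failure set $F$ is not Borel, and let $C_i=E(f_i^*)$. Then $C=E(f^*)$ and $\operatorname{as}C_i=E(\sigma_{D_i})$ [12, Theorems 16.5 and 13.3]. The face $C^{(p,-1)}$ consists of the points $(y,\langle p,y\rangle-f(p))$ with $y\in\partial f(p)$.

We argue as in the proof of [14, Theorem bis]. Such a point belongs to $C'$ if and only if it can be written $\sum\lambda_k(y_k,s_k)+\sum(z_i,t_i)$, with convex weights $\lambda_k$, $s_k\ge f_k^*(y_k)$ and $t_i\ge\sigma_{D_i}(z_i)$. This means that $y$ has the form (3) and

$$\sum_k\lambda_k\big(s_k+f(p)-\langle p,y_k\rangle\big)+\sum_i\big(t_i-\langle p,z_i\rangle\big)=0 .$$

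All the terms are nonnegative, so such a representation exists exactly when $y\in R(p)$. Thus $(p,-1)\in\Phi$ if and only if $p\in F$, and $\Phi$ is not Borel. ∎

Corollary 1 has a consequence for pointwise qualification conditions. When $d\ge4$, a condition that always singles out a Borel set of points cannot be both necessary and sufficient for $(*)$. For global conditions such as (2), the obstruction appears already in the plane. We give $\Gamma_0(\mathbb R^d)$ its usual Effros Borel structure, generated by the sets $\{h:E(h)\cap O\ne\emptyset\}$ with $O$ open.

**COROLLARY 4.** *For every $d\ge2$, the pairs whose domains meet and which satisfy $(*)$ at every point of $\operatorname{dom}f$ do not form a Borel subset of $\Gamma_0(\mathbb R^d)^2$.*

**PROOF.** Choose a $G_\delta$ set $Z\subset\mathbb R\times\mathbb R^m$ whose projection $A$ on the first factor is not Borel. Write the complement of $Z$ as an increasing union of compact sets $K_k$. For $s\in\mathbb R$, let $\varphi_s$ be the function (4) built from $g(x)=|x|^2/2$ and $Y_k=\{v:(s,v)\in K_k\}$. The failure set of the corresponding pair is $\{x:(s,x)\in Z\}\times\{0\}$, which is empty exactly when $s\notin A$.

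It remains to check that $s\mapsto\varphi_s$ is Borel. Fix $x$ and $t>0$. The expression maximized in (4) is upper semicontinuous in $(s,v)$, and it tends to $-\infty$ as $|v|\to\infty$, uniformly in $s$. Hence $s\mapsto\varphi_s(x,t)$ is upper semicontinuous.

The epigraph $E(\varphi_s)$ is the closure of its interior. So it meets an open set $O$ if and only if $\varphi_s(x,t)<r$ for some $(x,t,r)\in O$ with $t>0$. This condition defines an open set of parameters $s$. The same argument applies to the reflected functions $\varphi_s(x,-t)$.

If the set of pairs in the statement were Borel, its preimage $\mathbb R\setminus A$ would be Borel, a contradiction. ∎
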